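# Decoders as Statisticians: Simulating Encoders In Context Below the Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers constructed to explain in-context learning (ICL) are often encoders, in which every example attends to every other. Language models are decoders, in which the state of an example is frozen before later examples arrive. We ask how accurately a decoder of comparable size can reproduce an arbitrary encoder on i.i.d. examples. We work in the ReLU-attention architecture of Bai et al. (2023).

For every fixed encoder and horizon $N$, we construct a decoder whose prediction after $n$ examples is within $O(\log^2N/n)$ of the encoder's in root mean square, for every $n\le N$ and every data distribution on a bounded domain. Up to logarithms, this is the square of the sampling error $n^{-1/2}$. Depth, heads and working dimension grow by constant factors, and $O(\log N)$ positional coordinates are added. The construction uses recent examples to measure, at every time scale, how the frozen states of old examples would have changed.

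This decoder has polynomially large norm, and we prove that this is necessary. For an explicit two-layer encoder, every decoder of fixed size and bounded norm has error $\Omega(N^{-1/2})$, and error $N^{-1/2-\varepsilon}$ requires norm $N^{\Omega(\varepsilon)}$.

## 1 Introduction

Transformers can learn a prediction rule from examples placed in their input [11]. Bai, Chen, Wang, Xiong and Mei [2] explain this ability by constructing transformers that run statistical procedures, from ridge regression to the selection of an algorithm by validation. Their constructions are encoders.

Their Appendix B carries in-context gradient descent over to decoders by keeping the iterate in the test token. This works because the example tokens never need updating. A general encoder does update them. In post-ICL validation, for instance, each validation token stores predictions fitted to the training examples, and this mechanism is absent from the list of constructions that [2] transfers to decoders.

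The obstacle is staleness. A decoder computes the state of example $j$ from only $j$ examples, and uses that state forever. After $n$ examples the accumulated discrepancy is typically of order $n^{-1/2}$. It vanishes as $n$ grows, but it is as large as the statistical error of the procedure being run. This leads to the following question:

> *Can a decoder of comparable size reproduce any encoder, up to an error that is negligible next to the sampling error?*

We give two answers. (1) **Every encoder can be simulated with error $\widetilde O(1/n)$**, at all positions at once. (2) **Any polynomial improvement over $n^{-1/2}$ needs polynomially large norm** in general, for decoders of any fixed size.

**Summary of contributions and paper outline**

- We construct the simulating decoder (Section 3.1). It does not depend on the data distribution, and it preserves the leading term of the excess risk, including its constant.
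- The construction rests on a multilevel correction of stale keys (Section 3.2). It uses logarithmically many time scales, yet stores only four states per example.
- We prove an unconditional lower bound for decoders of bounded norm and any fixed depth, allowing any number of positional coordinates (Section 4).

**Scope.** The constant in the upper bound is exponential in the encoder's depth, as generic Lipschitz bounds for transformers are. The result is informative for fixed or slowly growing encoders, and it does not cover dimension proportional to $N$. We do not show that training finds our decoder, or that $1/n$ is the best rate for decoders of unrestricted norm.

### 1.1 Related work

**Encoders versus decoders.** Ding et al. [7] place a causal mask on a particular linear-attention construction for regression. They show that its stationary points follow online gradient descent and need not be optimal. Ewer et al. [8] show that the two architectures do not realize exactly the same functions, and note that this leaves approximation open. Chen, Peng and Wu [6] separate the architectures unconditionally on a function composition task with worst-case inputs.

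To our knowledge, no earlier result simulates a general encoder with error $o(n^{-1/2})$ at comparable size and without additional tokens. We also know of no earlier $n^{-1/2}$ lower bound covering all bounded decoders of a given size.

**Transformers as maps of measures.** We view attention as acting on the empirical measure of the context, following [5, 10]. Universality theorems in this framework [10] choose a network for each target accuracy. Our accuracy improves with $n$ while depth, heads and working dimension stay fixed.

**Caching.** A bidirectional model must rebuild its key-value cache whenever an example arrives. Empirical remedies include training a causal model instead [15, 16], refreshing the cache only occasionally [19], and repeating the prompt [1]. Our scheme keeps the encoder's weights, reads the prompt once and never rewrites the cache.

**Techniques.** The telescoping estimator adapts multilevel Monte Carlo [12, 13]. Evaluating two successive models on the same fresh sample is the idea behind recursive variance reduction [14, 17]. Dyadic checkpoints are standard in dynamic data structures [3], and several attention streams per token appear in XLNet [20]. Lemma A.2 is a second-moment stability argument of the kind developed in [4, 9].

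## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\sigma(t)=\max\{t,0\}$. For a measure $P$ we write $Pf=\int f\,dP$, with any randomness in $f$ held fixed. The letter $C$ denotes universal constants.

### 2.1 Transformers

We use the architecture of [2]. Layer $\ell\in[L]$ has $M\ge1$ heads and an MLP of hidden dimension $D'$:

$$A_\ell(q,h)=\sum_{m=1}^M\sigma\big(\langle \mathbf Q^\ell_mq,\mathbf K^\ell_mh\rangle\big)\mathbf V^\ell_mh,\qquad \mathrm{MLP}_\ell(h)=h+\mathbf W_2^\ell\sigma(\mathbf W_1^\ell h).$$

**Definition 1 (Encoder and decoder).** On tokens $h_1,\dots,h_T$, layer $\ell$ of an encoder and of a decoder respectively replace $h_i$ by

$$\mathrm{MLP}_\ell\Big(h_i+\frac1T\sum_{j\le T}A_\ell(h_i,h_j)\Big)\qquad\text{and}\qquad \mathrm{MLP}_\ell\Big(h_i+\frac1i\sum_{j\le i}A_\ell(h_i,h_j)\Big).$$

As in [2], the norm of the parameters is defined through operator norms:

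$$|||\theta|||=\max_\ell\Big\{\max_m\{\|\mathbf Q_m^\ell\|,\|\mathbf K_m^\ell\|\}+\sum_m\|\mathbf V_m^\ell\|+\|\mathbf W_1^\ell\|+\|\mathbf W_2^\ell\|\Big\}.$$

A decoder token has *working coordinates*, initialized to the input padded with zeros. It also has *positional coordinates*, which are independent of the data and are read but never written. A decoder is **$B$-bounded** if $|||\theta|||\le B$ and, on all admissible inputs, every token has norm at most $B$ before and after every layer. Positional coordinates count toward this norm.

### 2.2 In-context learning

Admissible tokens lie in a compact set $\mathcal Z\subset\mathbb R^D$. The example tokens $z_1,z_2,\dots$ are i.i.d. from an unknown distribution $P$ on $\mathcal Z$. The test token $x_j\in\mathcal Z$ is a fixed function of $z_j$, obtained by hiding its label.

Let $\mathrm{TF}_n$ be the encoder's last output token on $(z_1,\dots,z_n,x_{n+1})$. The decoder receives

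$$(x_1,z_1,x_2,z_2,\dots,x_N,z_N,x_{N+1}),$$

which is the format produced by [2, Proposition B.1], apart from the positional coordinates. Let $\mathrm{DTF}_n$ be the first $D$ coordinates of its output at position $2n+1$. In both models, the predicted label is one fixed coordinate of the output.

For a probability measure $\mu$ on $\mathcal Z$, define $H_\mu^0(z)=z$ and

$$H_\mu^\ell(z)=\mathrm{MLP}_\ell\big(q+\mu A_\ell(q,H_\mu^{\ell-1}(\cdot))\big),\qquad q=H_\mu^{\ell-1}(z).$$

Then $\mathrm{TF}_n=H^L_\mu(x_{n+1})$, where $\mu$ is the empirical measure of the encoder's $n+1$ input tokens.

By induction on $\ell$, there is an $R\ge1$ such that every $H^\ell_\mu(z)$ lies in $\Omega=[-R,R]^D$. Let $\Phi_\ell(q,a)$ be $\mathrm{MLP}_\ell(q+a)$ clipped coordinatewise to $\Omega$. Using $\Phi_\ell$ in the recursion does not change $H_\mu^\ell$.

**Definition 2 (Regularity constant).** A regularity constant of the encoder is a number $\kappa\ge2$ such that $\operatorname{diam}\Omega\le\kappa$ and, for every $\ell$:

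- on $\Omega\times\Omega$, the map $A_\ell$ is bounded by $\kappa$ and is $\kappa$-Lipschitz in each argument;
- the map $\Phi_\ell$ is $\kappa$-Lipschitz in each argument.

Every encoder has a finite regularity constant, and $D\le\kappa^2$.

## 3 Simulating encoders by decoders

### 3.1 Simulation at every context length

**Theorem 3 (Causal simulation).** Let $\theta$ be an encoder with $L$ layers, $M$ heads, dimension $D$, hidden dimension $D'$ and regularity constant $\kappa$. For every $N\ge2$ there is a $\mathrm{poly}(N,\kappa,|||\theta|||)$-bounded decoder with

$$3L+1\text{ layers},\qquad32M\text{ heads},\qquad16D\text{ working coordinates},$$

hidden dimension $O(D+D')$ and $O(\log N)$ positional coordinates, such that for every distribution $P$ on $\mathcal Z$ and every $n\in[N]$,

$$\|\mathrm{DTF}_n-\mathrm{TF}_n\|_2\le\kappa^{CL}\,\frac{\log^2N}{n}.\tag{1}$$

The theorem follows from Propositions 5 and 6 below. Replacing a single example can already move an encoder's output by order $1/n$. Up to logarithms, the causal mask therefore perturbs a fixed encoder no more than one example can. No density or margin condition is imposed on $P$.

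**In-context prediction power.** Let $P$ be drawn from any prior. Write $\mathcal E_n=\mathbb E(\hat y_{n+1}-\mathbb E_P[y_{n+1}\mid x_{n+1}])^2$ for the excess risk of a prediction $\hat y_{n+1}$.

**Corollary 4 (The mask preserves the leading term of the risk).** For every prior and every $n\in[N]$,

$$\Big|\sqrt{\mathcal E_n(\mathrm{DTF})}-\sqrt{\mathcal E_n(\mathrm{TF})}\Big|\le\kappa^{CL}\frac{\log^2N}{n}.$$

In particular, if a sequence of encoders has $\kappa^L=N^{o(1)}$ and $\mathcal E_N(\mathrm{TF})=\Omega(1/N)$, then

$$\left|\frac{\mathcal E_N(\mathrm{DTF})}{\mathcal E_N(\mathrm{TF})}-1\right|\le N^{-1/2+o(1)}.$$

This is the triangle inequality in $L^2$, combined with (1) averaged over the prior.

Theorem 3 has two further consequences. Since the encoder ignores the order of the examples, any fixed permutation of them changes $\mathrm{DTF}_n$ by only $\widetilde O(1/n)$ in $L^2$. Also, all $N$ predictions require $O(N^2)$ attention scores per layer and head, whereas rerunning the encoder on every prefix requires $\Theta(N^3)$.

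### 3.2 Mechanism: Multilevel correction of stale keys

A decoder cannot recompute an old example. However, attention uses old examples only through an average, and new examples have the same distribution. The average change that the old states would undergo can therefore be measured on new examples.

For each time $0\le t\le N$ we define a *checkpoint* $g_t^\ell:\mathcal Z\to\Omega$. It depends only on $z_1,\dots,z_t$ and approximates the encoder's state map on those examples. Set $g_t^0(z)=z$ and

$$g_t^\ell(z)=\Phi_\ell\big(q,\widehat A_t^\ell(q)\big),\qquad q=g_t^{\ell-1}(z),\tag{2}$$

where the attention estimate $\widehat A_t^\ell$ is defined as follows.

Let $J=\lceil\log_2N\rceil$ and $p=2DJ$, and let $r_0$ be the least integer with $2^{r_0}\ge2pJ$. For $t<2^{r_0+1}$, put $\widehat A_t^\ell=0$.

For larger $t$, put $\rho=\lfloor\log_2t\rfloor-1$. For $r_0\le r\le\rho$, define

$$t_r=2^r\big(\lfloor t/2^r\rfloor-1\big),\qquad I_r=\{j:\ t_r<j\le t_r+2^r,\ \ j\equiv r\ (\mathrm{mod}\ J)\},$$

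and set $t_{\rho+1}=2^\rho$. Let $\alpha_j$ be the largest power of two strictly below $j$, with $\alpha_1=0$, and let $\beta_j=\lfloor\alpha_j/2\rfloor$. Writing $F_s(z)=A_\ell(q,g_s^{\ell-1}(z))$, we set

$$\widehat A_t^\ell(q)=\frac1t\sum_{j\le t}F_{\beta_j}(z_j)+\frac2t\sum_{j\le2^{\rho+1}}(F_{\alpha_j}-F_{\beta_j})(z_j)+\sum_{r=r_0}^\rho\frac1{|I_r|}\sum_{j\in I_r}(F_{t_r}-F_{t_{r+1}})(z_j).\tag{3}$$

The first sum is attention with stale keys. The second moves its mean to the checkpoint $2^\rho$. The third telescopes from there to $t_{r_0}$, which is within $O(D\log^2N)$ examples of the present.

At level $r$, the two checkpoints differ by about $2^r$ examples, so $F_{t_r}-F_{t_{r+1}}$ has size about $2^{r/2}/t$. This difference is averaged over about $2^r/J$ fresh examples. The powers of two cancel, and each level contributes noise $\widetilde O(1/t)$. The next result makes this precise (proof in Appendix B.1).

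**Proposition 5 (Accuracy of the checkpoints).** For every $P$ and $n\in[N]$,

$$\|g_n^L(x_{n+1})-\mathrm{TF}_n\|_2\le\kappa^{CL}\log^2N/n.$$

The congruence in the definition of $I_r$ assigns each example to a single level. As a result, each example is only ever evaluated at four checkpoints, all of which precede it. This gives the implementation (proof in Appendix B.2).

**Proposition 6 (Implementing the checkpoints).** There is a decoder with the size and norm bounds of Theorem 3 such that $\mathrm{DTF}_n=g_n^L(x_{n+1})$ for all admissible inputs and all $n\in[N]$.

**Softmax encoders.** The proof of Proposition 5 uses only the bounds in Definition 2, and allows $A_\ell$ to take values in any Euclidean space. For softmax attention, take

$$A_\ell(q,h)=\big(e^{\langle\mathbf Q_mq,\mathbf K_mh\rangle}(1,\mathbf V_mh)\big)_{m\le M}.$$

Let $\Phi_\ell$ clip each entry to its range on $\Omega\times\Omega$ before forming the ratios. Then (2)–(3) is a streaming algorithm for softmax encoders, with an append-only cache and the same rate. Exact realization by Definition 1 is claimed only for ReLU attention.

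## 4 Large norm is necessary

The estimate (3) gives a few recent examples weights far larger than $1/t$. We now show that some amplification is unavoidable.

Let tokens have the form $(u,v,w,1,0,0)$, and let $P^\star$ make $(u,v,w)$ uniform on $[0,1]^2\times[1,2]$. There is no label to hide, so $x_j=z_j$. Give the final test token the index $0$. Consider the statistic

$$T_N=\frac1{(N+1)^2}\sum_{i,j=0}^N\sigma(1-w_0u_i-v_i)\,\sigma(v_i-w_ju_i).\tag{4}$$

An encoder with two layers, one head per layer and weights independent of $N$ computes $T_N$. Its first layer writes the average over $j$ into the fifth coordinate of token $i$. Its second layer averages over $i$ and writes the result into the sixth coordinate.

**Theorem 7 (Bounded decoders stay at the sampling error).** For every $(L,M,D)$ there is a $c>0$ such that the following holds. Consider a $B$-bounded decoder, $B\ge2$, with $L$ layers, $M$ heads and $D$ working coordinates. Its hidden dimension and its number of positional coordinates are arbitrary. If $B^{CL}\le cN$, then its prediction $\hat y$ at the last position satisfies, under $P^\star$,

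$$\|\hat y-T_N\|_2\ge\frac{c}{B^{CL}\sqrt N}.$$

In particular, error at most $N^{-1/2-\varepsilon}$, for $0<\varepsilon\le1/2$, requires $B\ge(cN^\varepsilon)^{1/(CL)}$.

The proof is in Appendix C. The decoder may be tailored to both $N$ and $P^\star$. Masking the encoder while keeping its weights is a special case. Theorems 3 and 7 together show that polynomial norm is necessary and sufficient for a polynomial improvement over the sampling error.

The proof examines the last $m\ll N$ examples. In the encoder, such an example affects all earlier tokens, and through them affects the prediction via the Cauchy kernel $1/(w_0+w_j)$. In a bounded decoder, its leading effect comes through direct attention from the test token. Direct attention has bounded rank once the signs of the ReLUs are fixed, whereas every square Cauchy matrix with distinct nodes is nonsingular.

## 5 Conclusion

On i.i.d. examples, a decoder of comparable size can track any fixed encoder to nearly the square of the sampling error. Its norm decides whether it can get polynomially below the sampling error at all. The norm thus matters for expressive power, although it enters the pretraining bound of [2, Section 5] only logarithmically.

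Three questions remain: (1) whether the rate $1/n$ is optimal at this size; (2) whether the exponential dependence on depth can be removed for encoders that run stable iterations; (3) whether trained decoders learn corrections resembling (3).

## A Technical tools

For a random function $f$ on $\Omega$ or $\mathcal Z$, write $\|f\|_*=\big\|\sup|f|\big\|_p$, where $p=2DJ$.

We use Rio's inequality [18]: real martingale differences $d_j$ satisfy

$$\Big\|\sum_jd_j\Big\|_p^2\le(p-1)\sum_j\|d_j\|_p^2\qquad(p\ge2).$$

It also holds for Euclidean vectors. To see this, apply it to $\langle\gamma,d_j\rangle$ for an independent standard Gaussian vector $\gamma$. This multiplies every $L^p$ norm by the same constant.

**Lemma A.1 (Martingale bound, uniform in the query).** For $j\le N$, let $f_j(q,z)$ be a vector-valued function on $\Omega\times\mathcal Z$ determined by $z_1,\dots,z_{j-1}$. Suppose $\sup|f_j|\le c_j$ for a random variable $c_j$, and $f_j$ is $\lambda_j$-Lipschitz in $q$ for a constant $\lambda_j$. Then

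$$\Big\|\sum_j\big(f_j(\cdot,z_j)-Pf_j\big)\Big\|_*\le4\Big(p\sum_j\|c_j\|_p^2\Big)^{1/2}+\frac{2\kappa}N\sum_j\lambda_j.$$

*Proof.* For fixed $q$, Rio's inequality gives the bound $2(p\sum_j\|c_j\|_p^2)^{1/2}$. Take the grid in $\Omega$ with $N+1$ equally spaced points per coordinate. Maximizing over it multiplies the $L^p$ bound by at most $(N+1)^{D/p}\le2$. Every $q$ is within $\kappa/N$ of the grid, and the sum is $2\sum_j\lambda_j$-Lipschitz. ∎

Let $P_n$ be the empirical measure of $z_1,\dots,z_n$.

**Lemma A.2 (Averages of a stable function).** Let $\psi$ be a bounded vector-valued function on $\mathcal Z$ determined by $z_1,\dots,z_n$. Suppose changing one example changes $\psi$ by at most $\delta$ uniformly. Then

$$\|(P_n-P)\psi\|_2\le5\delta+\big(\mathbb E\,P|\psi|^2/n\big)^{1/2}.$$

*Proof.* Fix $z^\circ\in\mathcal Z$. Let $\psi^j$ be $\psi$ computed with $z_j$ replaced by $z^\circ$, and put $\gamma_j=\psi^j(z_j)-P\psi^j$. Then $(P_n-P)\psi$ is within $2\delta$ of $n^{-1}\sum_j\gamma_j$. Moreover, $\|\gamma_j\|_2\le(\mathbb E\,P|\psi|^2)^{1/2}+\delta$.

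For $i\ne j$, let $\gamma_j^i$ be $\gamma_j$ with $z_i$ replaced by $z^\circ$. Both $\gamma_i$ and $\gamma_i^j$ have mean zero given all examples other than $z_i$, and $\gamma_j^i$ does not depend on $z_i$. The same holds with $i$ and $j$ exchanged. Hence

$$\mathbb E\langle\gamma_i,\gamma_j\rangle=\mathbb E\langle\gamma_i-\gamma_i^j,\gamma_j-\gamma_j^i\rangle\le4\delta^2.$$

Expanding $\mathbb E|n^{-1}\sum_j\gamma_j|^2$ gives the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 5

We compare both the checkpoints and the encoder with a reference process, in which sampling noise enters only through the population states. Set $\bar g_t^0(z)=z$ and

$$\begin{aligned}
\zeta_t^\ell(q)&=(P_t-P)A_\ell(q,H_P^{\ell-1}(\cdot)),\\
a_t^\ell(q)&=PA_\ell(q,\bar g_t^{\ell-1}(\cdot))+\zeta_t^\ell(q),\\
\bar g_t^\ell(z)&=\Phi_\ell(q,a_t^\ell(q)),\qquad q=\bar g_t^{\ell-1}(z).
\end{aligned}$$

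We put $\zeta_\infty^\ell=0$, so that $\bar g_\infty^\ell=H_P^\ell$. The map $a_t^\ell$ is $3\kappa$-Lipschitz. Thus, for all $q,q'\in\Omega$ and every vector $a$,

$$|\Phi_\ell(q,a)-\Phi_\ell(q',a_t^\ell(q'))|\le4\kappa^2|q-q'|+\kappa|a-a_t^\ell(q)|.\tag{5}$$

**Step 1: Stability.** There is a $U=\kappa^{O(L)}$, with $U\ge8\kappa$, such that for all $\ell\le L$,

$$\sup|H_\mu^\ell-H_\nu^\ell|\le U\,\mathrm{TV}(\mu,\nu),\tag{6}$$

$$\|\bar g_s^\ell-\bar g_t^\ell\|_*\le U\sqrt{p(1/s-1/t)}\qquad\text{for }s\le t\text{ in }[N]\cup\{\infty\}.\tag{7}$$

For (6), the left side $\delta_\ell$ satisfies $\delta_0=0$ and $\delta_\ell\le3\kappa^2\delta_{\ell-1}+2\kappa^2\mathrm{TV}(\mu,\nu)$.

For (7), assume $s<t$. The difference $\zeta_s^\ell-\zeta_t^\ell$ is a weighted sum of independent centered terms. The squared weights sum to $1/s-1/t\ge N^{-2}$, and the absolute weights sum to at most $2$. Lemma A.1 gives

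$$\|\zeta_s^\ell-\zeta_t^\ell\|_*\le C\kappa^2\sqrt{p(1/s-1/t)}.$$

By (5),

$$\|\bar g_s^\ell-\bar g_t^\ell\|_*\le5\kappa^2\|\bar g_s^{\ell-1}-\bar g_t^{\ell-1}\|_*+\kappa\|\zeta_s^\ell-\zeta_t^\ell\|_*,$$

and (7) follows by induction.

**Step 2: The checkpoints track the reference.** We show by induction on $\ell$ that

$$\|g_t^\ell-\bar g_t^\ell\|_*\le K_\ell\,pJ/t\quad\text{for all }t\in[N],\qquad K_\ell=(C\kappa^2)^\ell U.\tag{8}$$

This is trivial for $\ell=0$. It also holds for $t<2^{r_0+1}$, since then $t<8pJ$ and the left side is at most $\kappa$.

Now fix $\ell\ge1$ and $t\ge2^{r_0+1}$. Write $K=K_{\ell-1}$, and omit the superscript $\ell-1$ from the state maps. The definitions give

$$t/4<t_{\rho+1}\le\dots\le t_{r_0},\qquad t_r+2^r\le t,\qquad t_r-t_{r+1}\le2^{r+1},\qquad t-t_{r_0}<8pJ.$$

Since $\rho<J$, the sets $I_r$ are disjoint. Their sizes satisfy

$$|I_r|\ge2^r/(2J)\ge p\,2^{r-r_0}.$$

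We first replace each evaluation at $z_j$ in (3) by integration against $P$. Since $F_0=F_1$, induction on $k\ge0$ gives

$$\sum_{j\le2^{k+1}}(2PF_{\alpha_j}-PF_{\beta_j})=2^{k+1}PF_{2^k}.$$

Indeed, for $k\ge1$ the block $2^k<j\le2^{k+1}$ adds $2^k(2PF_{2^k}-PF_{2^{k-1}})$. Also, $\beta_j=2^\rho$ for $2^{\rho+1}<j\le t$. The first two sums of (3) therefore become $PF_{2^\rho}$. The third telescopes, and the total is $PF_{t_{r_0}}$.

Put $F_\infty(z)=A_\ell(q,H_P(z))$. We have shown that

$$\widehat A_t^\ell(q)-a_t^\ell(q)=P\big[F_{t_{r_0}}-A_\ell(q,\bar g_t)\big]+\sum_{j\le t}\big(f_j(z_j)-Pf_j\big)+\sum_{j\le t}\big(f'_j(z_j)-Pf'_j\big),\tag{9}$$

where

$$f_j=\frac{F_{\beta_j}-F_\infty+2\cdot1\{j\le2^{\rho+1}\}(F_{\alpha_j}-F_{\beta_j})}t,\qquad f'_j=\sum_r1\{j\in I_r\}\frac{F_{t_r}-F_{t_{r+1}}}{|I_r|}.$$

Both $f_j$ and $f'_j$ are determined by $z_1,\dots,z_{j-1}$. Their Lipschitz constants in $q$ sum over $j$ to at most $C\kappa J$. We bound the three terms of (9), using (7) and the induction hypothesis.

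*The first term.* Its $\|\cdot\|_*$ norm is at most

$$\kappa\|g_{t_{r_0}}-\bar g_t\|_*\le\kappa\big(4KpJ+U\sqrt{32p^2J}\big)/t\le C\kappa KpJ/t.$$

*The second term.* For $s\ge1$,

$$\|g_s-H_P\|_*\le\min\{\kappa,KpJ/s\}+U\sqrt{p/s}\le2K\sqrt{pJ/s}.$$

We have $\alpha_j\ge\beta_j\ge j/4$ for $j\ge3$, and we use the diameter bound for $j\le2$. Thus

$$\sum_j\big\|\sup|f_j|\big\|_p^2\le\frac{C\kappa^2K^2pJ}{t^2}\sum_{j\le t}\frac1j\le\frac{C\kappa^2K^2pJ^2}{t^2}.$$

*The third term.* Here $\|g_{t_r}-g_{t_{r+1}}\|_*\le CK(pJ+\sqrt{p2^r})/t$. The two lower bounds on $|I_r|$ give

$$\sum_j\big\|\sup|f'_j|\big\|_p^2\le\frac{C\kappa^2K^2}{t^2}\sum_{r=r_0}^\rho\frac{p^2J^2+p2^r}{|I_r|}\le\frac{C\kappa^2K^2}{t^2}\sum_{r=r_0}^\rho\big(pJ^22^{r_0-r}+2pJ\big)\le\frac{C\kappa^2K^2pJ^2}{t^2}.$$

Lemma A.1 now yields $\|\widehat A_t^\ell-a_t^\ell\|_*\le C\kappa KpJ/t$. This bound is uniform in $q$, so it applies at the data-dependent query $q=g_t(z)$. Inequality (5), with $q'=\bar g_t(z)$, proves (8).

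**Step 3: The encoder tracks the reference.** Let

$$\Delta_\ell=\sup_z\|H_{P_n}^\ell(z)-\bar g_n^\ell(z)\|_2.$$

Fix $z$, again omit the superscript $\ell-1$, and put

$$q=H_{P_n}(z),\qquad\psi(z')=A_\ell(q,H_{P_n}(z'))-A_\ell(q,H_P(z')).$$

Then

$$P_nA_\ell(q,H_{P_n})-a_n^\ell(q)=P\big[A_\ell(q,H_{P_n})-A_\ell(q,\bar g_n)\big]+(P_n-P)\psi.$$

The first term on the right has $L^2$ norm at most $\kappa\Delta_{\ell-1}$. By (6), changing one example changes $\psi$ by at most $3\kappa U/n$, including its effect on $q$. By (7),

$$(\mathbb E\,P|\psi|^2)^{1/2}\le\kappa\big(\Delta_{\ell-1}+U\sqrt{p/n}\big).$$

Lemma A.2 and (5) give $\Delta_\ell\le6\kappa^2\Delta_{\ell-1}+16\kappa^2U\sqrt p/n$. Since $\Delta_0=0$, we obtain $\Delta_L\le\kappa^{CL}\sqrt p/n$.

**Conclusion.** By (6), $|\mathrm{TF}_n-H_{P_n}^L(x_{n+1})|\le U/n$. The token $x_{n+1}$ is independent of $z_1,\dots,z_n$, so

$$\|g_n^L(x_{n+1})-\mathrm{TF}_n\|_2\le K_LpJ/n+\Delta_L+U/n.$$

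Finally, $pJ=2DJ^2$ and $D\le\kappa^2$. ∎

### B.2 Proof of Proposition 6

**Step 1: Slots.** Each token has four *slots* of dimension $D$. Each slot has a time $t$ and a weight $w$, both determined by the position. After encoder layer $\ell$ has been simulated, a slot with time $t$ in a token with input $z$ will hold $g_t^\ell(z)$.

- In the test token $x_{n+1}$, the first slot has time $n$ and the others have time $0$. All weights are $0$.
- In the example $z_j$, the first two slots have times $\beta_j,\alpha_j$ and weight $1$.
- For the other two slots of $z_j$, put $r=j\bmod J$ and $a=\lceil j/2^r\rceil$. If $r<r_0$ or $a<2$, their times and weights are $0$. Otherwise their times are
$$2^r(a-1)\qquad\text{and}\qquad2^r\max\{1,\,2\lfloor a/2\rfloor-2\}.$$
Their weight is the reciprocal of the number of integers congruent to $r$ modulo $J$ in $((a-1)2^r,a2^r]$.

In the last case, $j$ belongs to the set $I_r$ at time $t$ exactly when $\lfloor t/2^r\rfloor=a$. The two slot times are then $t_r$ and $t_{r+1}$, and the weight is $1/|I_r|$. The slots therefore contain every state that appears in (3).

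An initial layer copies the input into the four slots, using $h=\sigma(h)-\sigma(-h)$. Each encoder layer is then simulated by the three layers of Steps 2–4.

**Step 2: Scaled copies.** Let $c_i\in[0,2N+1]$ be determined by the position $i$. Consider a head whose score at key position $i'\le i$ is

$$ic_i-(2N+1)^2(i-i').$$

This score is bilinear in $O(1)$ positional coordinates, and it can be positive only when $i'=i$. The head therefore writes $c_i$ times a chosen slot into empty coordinates.

With twelve such heads we create three copies of each slot: two *query copies*, scaled by $i/t$ and by $i$, and one *value copy*, scaled by $w$. If $t<2^{r_0+1}$, both query scales are set to $0$. The slots and copies occupy $16D$ coordinates.

**Step 3: Attention.** Call $((a-1)2^r,a2^r]$ a dyadic block. We need two kinds of masks.

(i) The key example $j$ must lie in a dyadic block $(r^*,a^*)$ chosen by the query slot. The corresponding penalty is
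$$\sum_{r=0}^J1\{r=r^*\}\big(\lceil j/2^r\rceil-a^*\big)^2.$$

(ii) The time $t$ of the query slot must satisfy $\lfloor t/2^{r^*}\rfloor=a^*$, where $(r^*,a^*)$ is chosen by the key. The corresponding penalty is
$$\sum_{r=0}^J1\{r=r^*\}\big(\lfloor t/2^r\rfloor-a^*\big)^2.$$

After expanding the squares, each penalty is an inner product of $O(J)$ positional coordinates of the query and key, all of polynomial size. It is $0$ on allowed pairs and at least $1$ on the others.

Fix an encoder head $(\mathbf Q,\mathbf K,\mathbf V)$. Use a query copy $cq$, a key slot $h$ and its value copy $wh$. Subtract from $\langle\mathbf Qcq,\mathbf Kh\rangle$ a multiple of the penalty that exceeds every possible score. A multiple of size $\mathrm{poly}(N,\kappa,|||\theta|||)$ suffices, since the slots lie in $\Omega$. By homogeneity of $\sigma$, the resulting head outputs

$$\frac ci\sum_{\text{allowed visible keys}}w\,\sigma(\langle\mathbf Qq,\mathbf Kh\rangle)\mathbf Vh.$$

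Test tokens contribute nothing, since their weights are $0$. We add these outputs, with the signs and constants of (3), to the slot that issued the query:

- The third sum of (3) takes two heads with mask (ii) and $c=i$.
- The second sum takes two heads with mask (i), for the block $(0,2^{\rho+1}]$, and $c=i/t$.
- For the first sum, one unmasked head with $c=i/t$ sums over all visible examples. In a test token, these are exactly the examples $j\le t$. In an example token $z_{j_0}$, we must subtract those with $t<j\le j_0$. For each of its four slot times, this range is the visible part of at most three disjoint dyadic blocks. Three heads with mask (i) remove it. An unused head is disabled by taking $a^*=0$.

This uses eight heads per slot and encoder head, hence $32M$ in total. Each slot now holds $q+\widehat A_t^\ell(q)$. The MLP of this layer applies $\mathrm{MLP}_\ell$ to each slot and erases the copies, with $4D'+24D$ hidden units.

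**Step 4: Clipping.** A layer with no attention applies $h\mapsto h-\sigma(h-R)+\sigma(-h-R)$ to every slot coordinate. This completes the update (2).

There are $3L+1$ layers. All weight norms, positional coordinates and intermediate states are bounded by $\mathrm{poly}(N,\kappa,|||\theta|||)$. The first slot at position $2n+1$ ends with $g_n^L(x_{n+1})$. ∎

## C Proofs for Section 4

### C.1 Direct attention cannot represent the Cauchy kernel

**Lemma C.1.** For all integers $k,d\ge1$ there is a $c_0\in(0,1]$ with the following property. Let

$$\Gamma(s,w)=f(s)+\sum_{i=1}^k\sigma\big(\langle a_i(s),b_i(w)\rangle\big)\langle a'_i(s),b'_i(w)\rangle,$$

where $f$ is real-valued, $a_i,b_i,a'_i,b'_i$ take values in $\mathbb R^d$, and all are measurable. Then

$$\int_1^2\!\!\int_1^2\Big(\frac1{24(s+w)}-\Gamma(s,w)\Big)^2ds\,dw\ge c_0.$$

*Proof.* Put $r=kd^2+2$. By the bipartite Ramsey theorem, there is an $S$ such that every colouring of an $S\times S$ array with $2^k$ colours has a monochromatic $r\times r$ subarray.

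For $(\tau,\tau')\in[0,1]^2$, consider the grid

$$s_a=1+\frac{a-1+\tau}S,\qquad w_b=1+\frac{b-1+\tau'}S,\qquad a,b\in[S].$$

Colour $(a,b)$ by the set of ReLUs that are positive at $(s_a,w_b)$. On a monochromatic subarray, $\Gamma$ has rank at most $1+kd^2<r$.

By Cauchy's determinant formula, every $r\times r$ submatrix of $[1/(24(s_a+w_b))]$ is nonsingular. By compactness, its least singular value is at least some $\delta>0$, uniformly over submatrices and over $(\tau,\tau')$. The squared errors on the grid therefore sum to at least $\delta^2$. Averaging over $(\tau,\tau')$ bounds the integral below by $\delta^2/S^2$. ∎

### C.2 Proof of Theorem 7

Write $P=P^\star$, and let $X$ be the final test token. Fix an integer $1\le m\le N/2$. Call the last $m$ examples *late*, and let $\mathcal F$ be the $\sigma$-field generated by the other examples.

On the ball of radius $B$, each $A_\ell$ is bounded by $B^6$ and is $2B^5$-Lipschitz in each argument. For keys in this ball, it is $B^5$-Lipschitz in the query on the whole space. Each MLP is $(1+B^2)$-Lipschitz. We take $\Lambda=B^{O(L)}$ large enough for all the bounds in Step 2.

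**Step 1: Expanding the encoder.** For $s,w\in[1,2]$,

$$\int_0^1\!\!\int_0^1\sigma(1-su-v)\sigma(v-wu)\,dv\,du=\int_0^{1/(s+w)}\frac{(1-(s+w)u)^3}6\,du=\frac1{24(s+w)}.$$

Given $X$, the statistic (4) is within $O(1/N)$ of a U-statistic of order two with kernel in $[0,1]$. Its Hoeffding decomposition gives

$$\Big\|T_N-T_\infty(X)-\frac1N\sum_{j=1}^NG_X(z_j)\Big\|_2\le\frac CN,\qquad G_X(z)=\frac1{24(w_0+w)}+\chi_X(u,v).\tag{10}$$

Here $T_\infty(X)$ is the mean of the kernel, $PG_X=0$ and $|G_X|\le2$. The function $\chi_X$ does not depend on $w$.

**Step 2: Reducing the decoder.** The tokens of late examples have positions at least $N$. Change one late example, and let $\delta_\ell$ be the largest resulting change after layer $\ell$ in a token other than its own two. Earlier tokens are unaffected, so

$$\delta_0=0,\qquad\delta_\ell\le(1+B^2)\big((1+4B^5)\delta_{\ell-1}+4B^6/N\big).$$

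Hence $\delta_\ell\le B^{O(L)}/N$.

Let $q^\ell$ and $h_i^\ell$ be the inputs to layer $\ell$ at the last position and at position $i$. For a late example $j$ and $i\in\{2j-1,2j\}$, define

$$\bar q^\ell=\mathbb E[q^\ell\mid\mathcal F,X],\qquad\bar h_i^\ell=\mathbb E[h_i^\ell\mid\mathcal F,z_j].$$

By causality, $h_i^\ell$ does not depend on $X$. The Efron–Stein inequality, applied to the late examples, therefore gives

$$\|q^\ell-\bar q^\ell\|_2+\|h_i^\ell-\bar h_i^\ell\|_2\le B^{O(L)}\sqrt m/N.\tag{11}$$

Condition on $(\mathcal F,X)$. Attention writes only to working coordinates, so we may define

$$\phi_j(z_j)=\Big(\sum_{i\in\{2j-1,2j\}}A_\ell(\bar q^\ell,\bar h_i^\ell)\Big)_{\ell\le L}\in\mathbb R^{LD},\qquad\xi=\frac1{2N+1}\sum_{j\text{ late}}\phi_j(z_j).$$

The vectors $\phi_j(z_j)$ are conditionally independent and bounded by $\Lambda$.

Let $\xi'\in\mathbb R^{LD}$ list, for each layer, the actual attention output that the last token receives from the late tokens and from itself. All other keys are determined by $\mathcal F$. Running the last token's recursion with these outputs prescribed shows that $\hat y=\Psi(\xi')$, where $\Psi$ is determined by $(\mathcal F,X)$ and is $B^{O(L)}$-Lipschitz on all of $\mathbb R^{LD}$. In particular, it is $\Lambda$-Lipschitz.

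The last token's attention to itself is at most $B^6/N$ per layer. Applying (11) to the $2m$ late tokens gives

$$\|\hat y-\Psi(\xi)\|_2\le\Lambda\Big(\frac{m^{3/2}}{N^2}+\frac1N\Big).\tag{12}$$

**Step 3: A statistic correlated with the encoder.** Still given $(\mathcal F,X)$, let $r_j$ be the component of $G_X$ orthogonal in $L^2(P)$ to the constants and to the coordinates of $\phi_j$. Then $Pr_j^2\le4$.

We claim that $\mathbb E\,Pr_j^2\ge c_0$, where $c_0>0$ depends only on $(L,M,D)$. Fix the early examples and the coordinates $(u,v,u_0,v_0)$. Then $\bar q^\ell$ and the projection coefficients depend only on $w_0$, while $\bar h_i^\ell$ depends only on $w$. Positional coordinates are constant at each position, so each attention score is an inner product in dimension $D+1$. Consequently,

$$r_j=\frac1{24(w_0+w)}-\Gamma(w_0,w),$$

with $\Gamma$ as in Lemma C.1 for $k=2LM$ and $d=D+1$. Applying that lemma and integrating over the fixed variables proves the claim.

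Set $W=\sum_{j\text{ late}}r_j(z_j)$. Given $(\mathcal F,X)$, its summands are independent and centered. Thus $\|W\|_2\le2\sqrt m$, and (10) gives

$$\mathbb E[T_NW]\ge\frac{c_0m}N-\frac{C\sqrt m}N.\tag{13}$$

**Step 4: The decoder is nearly uncorrelated with it.** For $\eta>0$, let $\Psi_\eta$ be the convolution of $\Psi$ with $\mathsf N(0,\eta^2I_{LD})$. Then

$$|\Psi_\eta-\Psi|\le\Lambda\eta\sqrt{LD},\qquad\|\nabla^2\Psi_\eta\|_{\rm op}\le\Lambda/\eta.$$

For a late $j$, expand $\Psi_\eta(\xi)$ around $\xi-\phi_j(z_j)/(2N+1)$, which is conditionally independent of $z_j$. The constant and linear terms are orthogonal to $r_j(z_j)$ by construction. The remainder gives

$$|\mathbb E[\Psi_\eta(\xi)r_j(z_j)]|\le\frac{\Lambda^3}{\eta N^2}.$$

Summing over $j$ and taking $\eta=m^{1/4}/N$, we obtain

$$|\mathbb E[\Psi(\xi)W]|\le\frac{m\Lambda^3}{\eta N^2}+2\Lambda\eta\sqrt{LDm}\le3\sqrt{LD}\,\Lambda^3\frac{m^{3/4}}N.\tag{14}$$

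**Conclusion.** By Cauchy–Schwarz and (12)–(14),

$$2\sqrt m\,\|\hat y-T_N\|_2\ge\mathbb E[(T_N-\hat y)W]\ge\frac mN\Big(c_0-\frac{2\Lambda m}N-\frac{C\sqrt{LD}\,\Lambda^3}{m^{1/4}}\Big).$$

Choose $m=\lfloor c_0N/(8\Lambda)\rfloor$. If $\Lambda^{13}\le cN$ for a small enough $c=c(L,M,D)$, then $m\ge1$ and the bracket is at least $c_0/2$. Hence

$$\|\hat y-T_N\|_2\ge\frac{c_0\sqrt m}{4N}\ge\frac c{\sqrt{\Lambda N}}.$$

Since $\Lambda=B^{O(L)}$, the theorem follows. ∎
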